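# The Price of Stable Image Reconstruction: A Sharp Sampling Limit, Attained by Smoothed Unrolling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned MRI reconstruction can fail when the measurements are perturbed, when more samples are acquired, or when the number of unrolling steps changes. This raises the question of what it costs to remove these instabilities together. We determine the cost exactly for Gaussian measurements of images with independent, identically distributed patches. The critical sampling rate is the normalized denoising loss of the best 1-Lipschitz denoiser. Below this rate, every continuous, data-consistent reconstructor either has a constant error per pixel or is made substantially worse by additional measurements. The result assumes nothing about architecture, training, convexity, or computing time. Above this rate, smoothed unrolling (SMUG) with one suitable denoiser is accurate and has all three kinds of stability, with constants independent of the image size. For Bernoulli–Gaussian images, the critical rate is the Donoho–Tanner threshold, so no stable method improves on the sampling rate of $\ell_1$ minimization. The proof shows, by a topological argument, that stability forces convexity. We also obtain lower bounds for arbitrary bounded image distributions and for random Cartesian masks.

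## I. Introduction

Accelerated magnetic resonance imaging (MRI) recovers an image from fewer measurements than unknowns. Convex regularization does this down to a well-understood sampling rate. For sparse images and Gaussian measurements, that rate is the Donoho–Tanner threshold [1], [2]. Far fewer measurements already determine the image, and learned reconstructors such as MoDL [3] are expected to exploit this gap.

Learned methods, however, can be unstable. Antun et al. [4] found networks that are sensitive to small perturbations, and networks that deteriorate when given *more* samples. Liang et al. [5] proposed SMUG, which applies randomized smoothing to the denoiser in each unrolling step. They proved a perturbation bound, observed improved robustness to the sampling rate and the depth, and left the accuracy–robustness trade-off for future work. Other approaches obtain stability from contractive or monotone operators [6]–[8]. The underlying question is whether any method can have these stability properties and still use fewer measurements than such constrained methods do.

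Existing limits do not answer this question. The no-free-lunch theorems of Gottschling et al. [9] trace instability to image differences near the kernel of the measurement operator. For sparse images, Wu and Verdú [10] showed that dimension-free Lipschitz decoders exist at every rate above the fraction of nonzero pixels. Thus perturbation stability alone costs nothing in sampling rate. Celentano and Montanari [11] proved barriers for estimators defined by convex penalties, but these do not constrain a general network.

The closest conceptual predecessor is Csiszár's axiomatic theory of linear inverse problems [12]. The exact form of our sampling condition is his consistency axiom. He derives variational representations using further axioms, including distinctness and locality. We use neither, and we allow consistency to hold only approximately. The correspondence between denoising risk and the thresholds of particular algorithms is due to [2], [13], [14], and our achievability proof follows that approach. The main new result is the converse, which covers all continuous, data-consistent reconstructors.

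### A. Contributions

- We prove that a continuous reconstructor that is stable under additional measurements admits dual certificates, like a convex program (Theorem 1).
- We determine the exact sampling rate for stable reconstruction of images with i.i.d. patches, and show that SMUG attains it (Theorems 2 and 3).
- We prove lower bounds for arbitrary bounded image distributions and for random Cartesian masks (Theorems 4 and 5).
- We identify the rate for sparse images with the Donoho–Tanner threshold (Corollary 1).

### B. Paper Organization

Section II defines the stability notions. Section III states the theorems, Section IV evaluates the threshold in examples, and Section V discusses the scope of the results. The theorems are proved in the appendices.

## II. Preliminaries and Problem Statement

### A. Setup of Image Reconstruction

Images lie in $\mathbb R^d$ with $d\ge3$, and a complex pixel counts as two coordinates. Norms are Euclidean for vectors and spectral for matrices.

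A *reconstructor* is a Borel rule $F$ that assigns an image $F(A,y)$ to every matrix $A$ with $d$ columns and every $y\in\operatorname{range}A$, subject to data consistency: $AF(A,y)=y$. Any method can be made data consistent by a final projection, which does not increase its error on clean data. The rule may depend on $A$ and on the image distribution in any way. Its error is
$$e(x,A)=\|F(A,Ax)-x\|.$$

### B. Stability to Perturbations and to the Sampling Rate

We call $F$ **continuous** if $(P,x)\mapsto F(P,Px)$ is continuous as $P$ ranges over orthogonal projections. This is a weak form of stability to errors in the data and in the calibration. No Lipschitz bound is required.

We say that $A'$ **refines** $A$ if $\ker A'\subseteq\ker A$, as happens when rows are appended. The harm done by refinement is measured by the nondecreasing function
$$\omega(r)=\sup\{e(x,A'):\ e(x,A)\le r,\ A'\text{ refines }A\},$$
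with $\omega(\infty)=\infty$. Define the **sampling defect** $\kappa$ by
$$\varepsilon=\omega(0),\qquad \kappa=\omega\big(\omega(2\varepsilon)+\varepsilon\big)\ \ge\varepsilon. \tag{1}$$
Two cases explain this definition.

1. If an exactly recovered image remains exactly recovered after refinement, then $\kappa=0$.
2. If refinement always satisfies $e(x,A')\le C\,e(x,A)+\varepsilon_0$ with $C\ge1$, then $\kappa\le5C^2\varepsilon_0$.

Our lower bounds therefore allow additional measurements to multiply the error by any fixed constant.

### C. Smoothed Unrolling

Let $P$ project onto the row space of $A$, and let $\bar y=A^\dagger y$. For a bounded denoiser $\mathcal D$, put $G(x)=\mathbb E\,\mathcal D(x+\eta)$ with $\eta\sim\mathcal N(0,\sigma^2I)$. After orthonormalizing the rows of $A$, the SMUG iteration [5] with parameter $\lambda>0$ is
$$x^0=\bar y,\qquad x^{n+1}=G(x^n)+\theta\big(\bar y-PG(x^n)\big),\qquad\theta=\frac1{1+\lambda}. \tag{2}$$
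Single-coil Cartesian operators already have orthonormal rows. The data-consistent output is $F_n(A,y)=\bar y+(I-P)x^n$. We write $F_\infty$ for the output at the fixed point, when that point is unique. Smoothing makes $G$ continuous, so every $F_n$ with finite $n$ is continuous. The same holds for Weighted SMUG with positive bounded weights.

We study four questions.

> **(Q1)** What structure does stability force on an arbitrary reconstructor?
>
> **(Q2)** How many measurements does a stable and accurate reconstructor need?
>
> **(Q3)** Can smoothed unrolling attain this limit and also be stable in depth?
>
> **(Q4)** What remains true for general image distributions and for Cartesian masks?

## III. Main Results

### A. Answer to (Q1): Stability forces convexity

**Theorem 1.** *Let $F$ be continuous with $\kappa<\infty$. Fix $r\ge0$ and put $\tau=2r+2\kappa$. There are closed convex sets $C_t\ni t$, indexed by $t\in\mathbb R^d$, such that $\{(t,x):x\in C_t\}$ is Borel and:*

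*(i) For all $t,t'$, either $t'\in C_t$ or $t\in C_{t'}$.*

*(ii) If $A\ne0$ and $e(t,A)\le r$, then some unit vector $w$ in the row space of $A$ satisfies*
$$\langle w,x-t\rangle\le\tau\quad\text{for all }x\in C_t .$$

For a convex regularizer, the sublevel set through $t$ plays the role of $C_t$, and $w$ is a dual certificate. Theorem 1 produces both objects without a regularizer. Property (i) forces most of the sets to be large, while (ii) prevents recovery from few measurements when $C_t$ is large.

### B. Answer to (Q2): The critical sampling rate

Let $\mu$ be a distribution on patches in $\mathbb R^b$ with finite second moment. The target $t\in\mathbb R^d$ consists of $d/b$ independent patches with law $\mu$, in any fixed orthonormal basis. The matrix $A\in\mathbb R^{m\times d}$ has independent standard Gaussian entries and is independent of $t$.

For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I_b)$, define
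$$\alpha^\star(\mu)=\sup_{\sigma>0}\ \inf_{\operatorname{Lip}(D)\le1}\ \frac{\mathbb E\|D(X+\sigma Z)-X\|^2}{b\sigma^2}\ \in[0,1]. \tag{3}$$
The numerator is the pre-training loss of [5].

**Theorem 2.** *Let $0<\alpha<\alpha^\star(\mu)$. There are $c>0$ and $d_0$, depending only on $\mu$ and $\alpha$, such that for $d\ge d_0$ and $1\le m\le\alpha d$, every continuous reconstructor with $\kappa\le c\sqrt d$ satisfies*
$$\Pr\big\{e(t,A)\le c\sqrt d\big\}\le e^{-cd}.$$

Suppose, then, that a continuous method is accurate below the critical rate. For every $C\ge1$, there must be an image $x$, an operator $A_1$, and a refinement $A_2$ with
$$e(x,A_2)>C\,e(x,A_1)+\frac{c\sqrt d}{5C^2}.$$
The deterioration is of constant size per pixel. When $2\le m\le d/2$, both operators can be taken to have rank at least $m$ (see the remark in Appendix A). The failure thus occurs at or above the intended sampling rate.

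### C. Answer to (Q3): Smoothed unrolling attains the limit

**Theorem 3.** *Let $\alpha>\alpha^\star(\mu)$, $\xi>0$, and $\lambda>0$. There are a bounded patchwise denoiser and constants $\sigma>0$, $q\in(0,1)$, $B$, and $n_0$, all independent of $d$ and $A$, with the following properties. Put $L=(1-q^2)^{-1/2}$ and $\epsilon_n=2Bq^{n-1}\sqrt d$, and let $e_n$ be the error of $F_n$. For every operator $A$ and every $n\ge1$:*

*(i) (Perturbations.) $\|F_n(A,y)-F_n(A,y')\|\le L\|A^\dagger(y-y')\|$.*

*(ii) (Depth.) $\|F_n(A,y)-F_\infty(A,y)\|\le\epsilon_n$.*

*(iii) (Sampling.) If $A'$ refines $A$, then $e_n(x,A')\le(1+L)e_n(x,A)+(2+L)\epsilon_n$ for every $x$.*

*Moreover, for Gaussian $A$ with $m\ge\alpha d$:*

*(iv) (Accuracy.) With probability tending to one as $d\to\infty$, $e_n(t,A)\le\xi\sqrt d$ for all $n\ge n_0$.*

Hence $\alpha^\star$ is the exact threshold. The stability in Theorem 3 comes from the contractivity of the denoiser. The smoothing level is chosen small enough to preserve accuracy.

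Having a unique equilibrium is already enough to bring an unrolled network under Theorem 2.

**Proposition 1.** *Let $G$ be bounded and continuous. If (2) has a unique fixed point for every $(P,\bar y)$, then $F_\infty$ is continuous and has $\kappa=0$.*

*Proof.* The fixed points are locally bounded in $(P,\bar y)$, and limits of fixed points are fixed points. Uniqueness gives continuity.

Suppose $F_\infty$ recovers $z$ exactly from $P$, with fixed point $x$. Then $z=G(x)+P(z-G(x))$, so $z-G(x)\in\operatorname{range}P$. For a projection $P'$ refining $P$, it follows that
$$P'(z-G(x))=P(z-G(x))=z-G(x).$$
Thus $x$ is also the fixed point for $(P',P'z)$, and the output is again $z$. ∎

### D. Answer to (Q4): General distributions and Cartesian masks

For a random image $t$ and an independent $g\sim\mathcal N(0,I_d)$, let
$$\operatorname{mmse}(\sigma)=\mathbb E\big\|t-\mathbb E[t\mid t+\sigma g]\big\|^2.$$
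This is the smallest pre-training loss over all denoisers.

**Theorem 4.** *For each $d$, let $t$ have any distribution with $\|t\|\le\sqrt d$, and let $F$ be continuous with $\kappa=o(\sqrt d)$. If $e(t,A)/\sqrt d\to0$ in probability for $m=m(d)\ge1$ Gaussian measurements, then for every fixed $\sigma>0$,*
$$m\ge\operatorname{mmse}(\sigma)/\sigma^2-o(d).$$

For Cartesian sampling, identify $\mathbb C^k$ with $\mathbb R^d$, where $d=2k$. Let $A_S$ be the unitary discrete Fourier transform restricted to a mask $S$. The mask contains each k-space location independently with probability $p$.

**Theorem 5.** *For every $p\in(0,1)$, there are a constant $L$ and finitely supported image distributions on $\mathbb C^k$, independent of $S$, such that as $k\to\infty$:*

*(i) There are $L$-Lipschitz data-consistent decoders, one for each mask, that recover $t$ exactly with probability $1-o(1)$.*

*(ii) For every continuous reconstructor, with probability at least $1/2-o(1)$,*
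$$\omega\big(e(t,A_S)\big)+\kappa\ \ge\ \|t-A_S^HA_St\|\ \ge\ \sqrt{(1-p)k/2}.$$

If $\omega(r)\le Cr$, then on about half of these instances the method improves on zero filling by at most a factor of $C$. By (i), this is not caused by ill-conditioning.

## IV. Examples

**Sparse images.** The cases $b=1$ and $b=2$ below describe real and complex sparse coefficients.

**Corollary 1.** *If a patch is zero with probability $1-\rho$ and standard Gaussian with probability $\rho\in(0,1)$, then*
$$\alpha^\star=\frac1b\min_{s\ge0}\Big\{\rho(b+s^2)+(1-\rho)\,\mathbb E(\|Z\|-s)_+^2\Big\}. \tag{4}$$

For $b=1$, this is the Donoho–Tanner threshold [1], [2], which behaves like $2\rho\log(1/\rho)$ as $\rho\to0$. At $\rho=0.1$ it is about $0.33$. Stable reconstruction of such images from Gaussian measurements at $4\times$ acceleration is therefore impossible, although there are $2.5$ measurements per nonzero pixel.

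**Any two requirements are compatible.** Take $b=1$ and a rate $\alpha\in(\rho,\alpha^\star)$.

- The pseudoinverse is continuous and has $\kappa=0$.
- The sparsest solution, with ties broken by a fixed ordering of supports, is exact with probability tending to one. It has $\kappa=0$, because refinement only removes competing solutions.
- By the theorems of Lusin and Tietze, followed by projection onto the data, some continuous reconstructor agrees with the sparsest solution with probability arbitrarily close to one. It is continuous and accurate.

**Binary images.** For uniform pixels in $\{-1,1\}$, Lemma 4 below gives
$$\alpha^\star=\min_s\tfrac12\,\mathbb E\big[(s-Z)_+^2+(Z-s)_+^2\big]=\tfrac12 .$$
One Gaussian measurement determines the image almost surely, but stable reconstruction needs about $d/2$.

## V. Discussion and Conclusion

Continuity and stability to additional measurements are separately compatible with the information-theoretic sampling rate for sparse images. Together they force the larger rate (3), which smoothed unrolling with a contractive denoiser attains. Below that rate, no choice of architecture or training method removes both instabilities while retaining accuracy.

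The sharp threshold concerns Gaussian measurements and i.i.d. patches. Theorems 4 and 5 are lower bounds only. Stability is understood in the worst case, so the image and operators that exhibit a failure need not be typical. In Theorem 5, the refinements need not be Cartesian. The sharp threshold for Cartesian acquisition, and the case in which stability is required only among Cartesian masks, remain open.

## Appendix A: Proof of Theorem 1

### A. Preliminaries for Theorem 1

Assume that $F$ is continuous and $\kappa<\infty$. For a subspace $V$, let
$$s_x(V)=F(P_{V^\perp},P_{V^\perp}x)-x\ \in V$$
be the error vector when exactly the directions in $V$ are unmeasured. For subspaces $V\subseteq V'$, we have
$$\|s_x(V)\|\le\omega(\|s_x(V')\|), \tag{5}$$
$$s_x(V')\in V\ \Longrightarrow\ \|s_x(V)-s_x(V')\|\le\varepsilon. \tag{6}$$
Inequality (5) is the definition of $\omega$. For (6), the image $z=x+s_x(V')$ is recovered exactly with kernel $V'$. With kernel $V$, it has the same data as $x$, so its reconstruction is $x+s_x(V)$. That reconstruction has error at most $\omega(0)$.

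**Lemma 1.** *For subspaces $V\subsetneq E$ and any $x$, there is a hyperplane $H$ of $E$ with $V\subseteq H$ and $s_x(H)\in V$.*

*Proof.* Let $N=E\cap V^\perp$. For unit $\nu\in N$, put $f(\nu)=P_Ns_x(E\cap\nu^\perp)$. This map is continuous, $f(-\nu)=f(\nu)$, and $f(\nu)\perp\nu$. It suffices to find a zero of $f$.

If $\dim N=1$, then $f=0$. Otherwise, suppose $f$ has no zero. The maps
$$\nu\mapsto\nu\cos\phi+\frac{f(\nu)}{\|f(\nu)\|}\sin\phi,\qquad0\le\phi\le\pi/2,$$
form a homotopy from the identity of the unit sphere of $N$ to an even map. An even self-map of a sphere has even degree [15, §2.2], whereas the identity has degree one. This is a contradiction. ∎

Define
$$U(x)=\{u\ne0:\ \langle s_x(\mathbb Ru),u\rangle>\kappa\|u\|\}.$$
Thus $u\in U(x)$ if the reconstructor moves $x$ by more than $\kappa$ in the direction $u$ when only that direction is unmeasured. By continuity, $\{(x,u):u\in U(x)\}$ is open.

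**Lemma 2.** *If $e(x,A)=0$, then $\operatorname{conv}U(x)\cap\ker A=\varnothing$.*

*Proof.* Suppose $v\in\ker A$ is a convex combination of $u_1,\dots,u_j\in U(x)$. Put $V=\mathbb Rv$, which may be zero. Choose a subspace $E$ of dimension at least three containing all the $u_i$.

*Step 1: a hyperplane with small error.* Since $V\subseteq\ker A$, we have $\|s_x(V)\|\le\varepsilon$. Lemma 1 and (6) give a hyperplane $H=E\cap\nu^\perp$ of $E$ containing $V$, with $\|s_x(H)\|\le2\varepsilon$. By (5),
$$\|s_x(\ell)\|\le\omega(2\varepsilon)\quad\text{for every one-dimensional subspace }\ell\subseteq H. \tag{7}$$

*Step 2: errors that avoid the hyperplane.* Let $\mathcal P$ be the set of two-dimensional subspaces of $E$ that contain at least one $u_i$. We claim that $s_x(\Pi)\notin H$ for every $\Pi\in\mathcal P$.

Otherwise, since $\Pi\cap H\ne\{0\}$, some one-dimensional subspace $\ell\subseteq\Pi\cap H$ contains $s_x(\Pi)$. By (6) and (7), $\|s_x(\Pi)\|\le\omega(2\varepsilon)+\varepsilon$. For $u_i\in\Pi$, (5) and (1) then give $\|s_x(\mathbb Ru_i)\|\le\kappa$. This contradicts $u_i\in U(x)$.

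*Step 3: a common sign.* The planes containing a given $u_i$ form a projective space, which is connected. Any two of these families intersect, so $\mathcal P$ is connected. By Step 2, the continuous function $\Pi\mapsto\langle\nu,s_x(\Pi)\rangle$ has constant sign on $\mathcal P$. Replacing $\nu$ by $-\nu$ if needed, we take it to be negative.

Apply Lemma 1 to $\mathbb Ru_i$ inside a three-dimensional subspace of $E$. This gives $\Pi_i\in\mathcal P$ containing $u_i$, with $s_x(\Pi_i)\in\mathbb Ru_i$. By (6), $s_x(\Pi_i)$ is within $\varepsilon$ of $s_x(\mathbb Ru_i)$. The latter is a positive multiple of $u_i$ of length greater than $\kappa\ge\varepsilon$. Hence $s_x(\Pi_i)$ is also a positive multiple of $u_i$.

It follows that $\langle\nu,u_i\rangle<0$ for every $i$. Thus $\langle\nu,v\rangle<0$, contradicting $v\in H$. ∎

*Remark.* If $A$ has rank $m$, Carathéodory's theorem applied to the vectors $Au_i$ allows $j\le m+1$. For $2\le m\le d/2$, every auxiliary kernel above can then be taken to have dimension at most $m$. In this range, Theorem 1 for operators of rank $m$, and hence Theorem 2, remains valid when $\omega$ is defined using only operators of rank at least $m$.

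### B. Proof of Theorem 1

Let $N_t$ be the set of unit vectors $w$ for which some $z$ with $\|z-t\|\le r$ satisfies $\langle w,u\rangle\le0$ for all $u\in U(z)$. Set
$$C_t=\{x:\ \langle w,x-t\rangle\le\tau\text{ for all }w\in N_t\}.$$
This set is closed and convex, and it contains $t$. The graph of $t\mapsto N_t$ is closed, because the graph of $U$ is open. The complement of the graph of $t\mapsto C_t$ is therefore a projection of a $\sigma$-compact set, and is Borel.

For (ii), put $z=F(A,At)$. Then $\|z-t\|\le r$, and data consistency gives $e(z,A)=0$. By Lemma 2, a hyperplane separates $\operatorname{conv}U(z)$ from $\ker A$. Its suitably oriented unit normal lies in the row space of $A$ and belongs to $N_t$. If $U(z)$ is empty, any unit vector in the row space will do.

Suppose (i) fails. Then there are $w\in N_t$ and $w'\in N_{t'}$, with associated points $z$ and $z'$, such that $u=z'-z$ satisfies
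$$\langle w,u\rangle>2\kappa,\qquad\langle w',-u\rangle>2\kappa.$$
Consequently $\|u\|>2\kappa$, $u\notin U(z)$, and $-u\notin U(z')$. With kernel $\ell=\mathbb Ru$, the images $z$ and $z'$ have the same reconstruction, so $s_z(\ell)-s_{z'}(\ell)=u$. Therefore
$$\|u\|^2=\langle s_z(\ell),u\rangle+\langle s_{z'}(\ell),-u\rangle\le2\kappa\|u\|,$$
a contradiction. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### A. Preliminaries for Theorem 2

We use Gaussian concentration and two further published inequalities.

*Gordon's inequality* [16], [17]. Let $S,T$ be nonempty compact sets. Let $M,g,h$ be a standard Gaussian matrix and independent standard Gaussian vectors of matching sizes. For every real $s$,
$$\Pr\Big\{\min_{u\in S}\max_{v\in T}\langle u,Mv\rangle<s\Big\}\le2\Pr\Big\{\min_{u\in S}\max_{v\in T}\big(\|u\|\langle g,v\rangle+\|v\|\langle h,u\rangle\big)\le s\Big\}. \tag{8}$$

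*Talagrand's inequality* [18, Thm. 4.1.1]. Let $Y$ have independent blocks, each supported in a set of diameter at most $2B$. For a closed convex set $C$,
$$\mathbb E\exp\frac{\operatorname{dist}(Y,C)^2}{16B^2}\le\frac1{\Pr\{Y\in C\}}. \tag{9}$$
This form follows because the Euclidean distance to $C$ is at most $2B$ times Talagrand's convex distance.

For the sets of Theorem 1 and a constant $R>0$, put
$$T_t=\{v\in C_t-t:\|v\|\le R\sqrt d\},\qquad\Phi_t(g)=\max_{v\in T_t}\big(\langle g,v\rangle-\sqrt m\,\|v\|\big).$$

**Lemma 3.** *For $R,\beta>0$, there are $c_1>0$ and $d_1$ with the following property. Let $d\ge d_1$, $1\le m\le d$, and $\tau\le\beta\sqrt d/12$. If a fixed $t$ satisfies $\Pr_g\{\Phi_t(g)\ge\beta d\}\ge1/d$, then $\Pr_A\{e(t,A)\le r\}\le e^{-c_1d}$.*

*Proof.* The function $\Phi_t$ is $R\sqrt d$-Lipschitz, so concentration gives $\mathbb E\Phi_t\ge\beta d-R\sqrt{2d\log d}$. Outside an event of exponentially small probability,
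$$\Phi_t(g)>\frac{3\beta d}4,\qquad\|h\|\le\sqrt m+\frac{\beta\sqrt d}{4R},$$
where $h\sim\mathcal N(0,I_m)$. These bounds imply $\max_{v\in T_t}(\langle g,v\rangle-\|h\|\|v\|)>\beta d/2$. By (8),
$$\min_{\|u\|=1}\max_{v\in T_t}\langle u,Av\rangle\ge\beta d/2$$
except with exponentially small probability. Also, $\|A\|\le3\sqrt d$ except with probability $e^{-d/2}$.

If $e(t,A)\le r$, choose a unit $u$ such that $A^\top u$ is a positive multiple of the vector $w$ in Theorem 1(ii). The maximum over $v$ is then at most $\tau\|A\|\le\beta d/4$. This is incompatible with the two events above. ∎

Next we give a dual description of $\alpha^\star$. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^b$-valued functions of $(X,Z)$. Primes denote independent copies. Define
$$\mathcal M=\{W\in\mathcal H:\ \langle W-W',X-X'\rangle\ge0\text{ almost surely}\}.$$
A *swap rule* is a symmetric measurable function $a((x,z),(x',z'))\in[0,\frac12]$ that vanishes when $\|x-x'\|>B$, for some finite $B$. Its *drift* is
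$$v_a=\mathbb E[a\,(X'-X)\mid X,Z].$$

We use standard facts about monotone operators [19, Ch. 12]. Every monotone subset of $\mathbb R^b\times\mathbb R^b$ extends to a maximal monotone operator $\Gamma$. Its values are closed and convex, and they contain at most one point outside a Lebesgue-null set. For $\sigma>0$, the resolvent $(I+\sigma\Gamma)^{-1}$ is everywhere defined and 1-Lipschitz. For $W\in\mathcal M$, the support of the law of $(X,W)$ is monotone, so $W\in\Gamma(X)$ almost surely for some such $\Gamma$.

**Lemma 4.** *We have $b\alpha^\star=\min_{W\in\mathcal M}\mathbb E\|Z-W\|^2$. If $0<\alpha<\alpha^\star$, then some swap rule satisfies*
$$\mathbb E\langle Z,v_a\rangle>\sqrt{\alpha b}\,\|v_a\|_{\mathcal H}. \tag{10}$$

*Proof.* By symmetry, every $W\in\mathcal H$ satisfies
$$\mathbb E\langle W,v_a\rangle=-\tfrac12\,\mathbb E\big[a\,\langle W-W',X-X'\rangle\big]. \tag{11}$$
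The nonnegative multiples of drifts form a convex cone $\mathcal V$. By (11), its polar contains $\mathcal M$. The reverse inclusion follows by taking
$$a=\tfrac12\mathbf 1\{\langle W-W',X-X'\rangle<0,\ \|X-X'\|\le B\}$$
and letting $B$ increase. Thus $\mathcal M$ is the polar of $\mathcal V$, and Moreau's decomposition gives
$$\operatorname{dist}_{\mathcal H}(Z,\mathcal M)=\sup\{\mathbb E\langle Z,v\rangle:\ v\in\mathcal V,\ \|v\|_{\mathcal H}\le1\}. \tag{12}$$

For $W\in\mathcal M$, the resolvent $D=(I+\sigma\Gamma)^{-1}$ maps $X+\sigma W$ to $X$. Its loss in (3) is therefore at most $\sigma^2\mathbb E\|Z-W\|^2$. Hence $\sqrt{b\alpha^\star}\le\operatorname{dist}_{\mathcal H}(Z,\mathcal M)$.

Conversely, let $D$ be 1-Lipschitz. Put $u=(D(X+\sigma Z)-X)/\sigma$ and $W=Z-u$. Expanding
$$\|X-X'+\sigma(u-u')\|^2\le\|X-X'+\sigma(Z-Z')\|^2$$
gives $\langle W-W',X-X'\rangle\ge-\frac\sigma2\|Z-Z'\|^2$. By (11), $\mathbb E\langle W,v_a\rangle\le\sigma b/4$, so
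$$\|u\|_{\mathcal H}\|v_a\|_{\mathcal H}\ge\mathbb E\langle Z,v_a\rangle-\sigma b/4.$$
Take the infimum over $D$ and let $\sigma\to0$. With (12), this gives $\sqrt{b\alpha^\star}\ge\operatorname{dist}_{\mathcal H}(Z,\mathcal M)$. Finally, (10) follows from (12). ∎

### B. Proof of Theorem 2

Fix a swap rule satisfying (10), with its bound $B$, and put
$$3\beta=\frac1b\,\mathbb E\langle Z,v_a\rangle-\sqrt{\alpha/b}\,\|v_a\|_{\mathcal H}>0,\qquad\xi=\frac\beta3,\qquad\zeta=\frac{\xi^2}{32B^2}.$$
Suppose $\kappa\le\beta\sqrt d/48$. Apply Theorem 1 with $r=\beta\sqrt d/48$, and take $R=B+\xi$.

*Step 1: a reversible resampling.* Draw $(X,Z)$ and $(X',Z')$. Let $\tilde X=X'$ with probability $a$, and let $\tilde X=X$ otherwise. Then $(X,\tilde X)$ is exchangeable. For $f\in L^2(\mu)$,
$$\mathbb Ef(X)f(\tilde X)=\mathbb Ef(X)^2-\tfrac12\,\mathbb E\big[a\,(f(X)-f(X'))^2\big]\ge0.$$
So the transition operator is self-adjoint and positive semidefinite.

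Form $(t,g,\tilde t)$ from $d/b$ independent copies of $(X,Z,\tilde X)$. The transition operator from $t$ to $\tilde t$ is a tensor power, so it is also positive semidefinite. Applying this to centered indicators gives
$$\Pr\{t\in\mathcal E,\ \tilde t\in\mathcal E\}\ge\Pr\{t\in\mathcal E\}^2$$
for every Borel set $\mathcal E$.

*Step 2: most sets $C_t$ are large.* Let $\pi(t)=\Pr\{\tilde t\in C_t\mid t\}$ and $\mathcal E=\{\pi\le e^{-\zeta d}\}$. By Theorem 1(i) and exchangeability,
$$\Pr\{t\in\mathcal E\}^2\le2\Pr\{t\in\mathcal E,\ \tilde t\in C_t\}\le2e^{-\zeta d}\Pr\{t\in\mathcal E\}. \tag{13}$$
Hence $\Pr\{t\in\mathcal E\}\le2e^{-\zeta d}$.

*Step 3: large convex sets nearly contain the drift.* Let $v$ have patches $v_a(t_i,g_i)$, so that $\mathbb E[\tilde t\mid t,g]=t+v$. Given $t$, the patches of $\tilde t$ are independent and lie within distance $B$ of those of $t$. The function $\exp(\operatorname{dist}(\cdot,C_t)^2/16B^2)$ is convex. For $t\notin\mathcal E$, Jensen's inequality, (9), and Markov's inequality give
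$$\Pr\{\operatorname{dist}(t+v,C_t)>\xi\sqrt d\mid t\}\le e^{-2\zeta d}/\pi(t)\le e^{-\zeta d}.$$

*Step 4: conclusion.* Since $\|v_a\|\le B$, both $\langle g,v\rangle$ and $\|v\|^2$ are sums of i.i.d. sub-Gaussian variables. Except with exponentially small probability,
$$\langle g,v\rangle-\sqrt m\,\|v\|\ge2\beta d,\qquad\|g\|\le2\sqrt d,\qquad\operatorname{dist}(t+v,C_t)\le\xi\sqrt d.$$
Replace $v$ by the nearest point of $C_t-t$. That point belongs to $T_t$, and the first expression decreases by at most $3\xi d=\beta d$. Thus $\Phi_t(g)\ge\beta d$.

The vector $g$ is standard Gaussian and independent of $t$. By Markov's inequality, the hypothesis of Lemma 3 holds outside an exponentially unlikely set of images $t$. The theorem follows by taking $c\le\beta/48$ sufficiently small. ∎

### C. Proof of Corollary 1

Given $s\ge0$, set $W=sX/\|X\|$ when $X\ne0$. When $X=0$, let $W$ be the projection of $Z$ onto the ball of radius $s$. Then $W$ is a subgradient of $s\|\cdot\|$ at $X$, so $W\in\mathcal M$. Lemma 4 gives the upper bound in (4).

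For the lower bound, let $W$ be the unique nearest point to $Z$ in $\mathcal M$. By uniqueness, the law of $(X,W)$ is invariant under simultaneous orthogonal transformations. Let $s$ be the essential supremum of $\|W\|$ on $\{X=0\}$.

If $(0,w)$ belongs to the support, then so does $(0,Ow)$ for every orthogonal $O$. Monotonicity gives $\langle W,X\rangle\ge\|w\|\|X\|$, and hence $\|W\|\ge s$ on $\{X\ne0\}$. On that event $X$ has a density, so $W$ is almost surely a function of $X$ alone. Therefore
$$\mathbb E\big[\|Z-W\|^2\mid X\ne0\big]\ge b+s^2.$$
On $\{X=0\}$, we have $\|Z-W\|\ge(\|Z\|-s)_+$. This proves (4). ∎

## Appendix C: Proof of Theorem 3

*Construction.* By Lemma 4, choose $W\in\mathcal M$, $\gamma>0$, and $\alpha'<\alpha$ with $\mathbb E\|Z-W-\gamma X\|^2<b\alpha'$. Let $\Gamma$ be maximal monotone with $W\in\Gamma(X)$ almost surely, and put $\Gamma_\gamma=\Gamma+\gamma I$.

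For $\delta>0$, the resolvent $J=(I+\delta\Gamma_\gamma)^{-1}$ is $q$-Lipschitz with $q=(1+\delta\gamma)^{-1}$. Let $\mathcal D$ apply $J$ to each patch and then project that patch onto the ball of radius $B$. Its smoothing $G$ is $q$-Lipschitz and satisfies $\|G\|\le B\sqrt d$. Thus (2) is a contraction. We choose $\delta$, $B$, and $\sigma$ at the end.

*Stability.* Let $\Delta$ denote differences between two runs with the same operator. Orthogonality and convexity of the squared norm give
$$\begin{aligned}\|\Delta x^{n+1}\|^2&\le\|(I-P)\Delta G(x^n)\|^2+(1-\theta)\|P\Delta G(x^n)\|^2+\theta\|\Delta\bar y\|^2\\&\le q^2\|\Delta x^n\|^2+\|\Delta\bar y\|^2.\end{aligned}$$
Since $1+q^2L^2=L^2$, induction gives $\|\Delta x^n\|\le L\|\Delta\bar y\|$, including at $n=\infty$. The identity $F_n=\bar y+(I-P)G(x^{n-1})$ now proves (i). It also proves (ii), because
$$\|G(x^{n-1})-G(x^\infty)\|\le q^{n-1}\|G(x^0)-G(x^\infty)\|\le\epsilon_n.$$

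For (iii), put $z=F_\infty(A,Ax)$. Proposition 1 gives $F_\infty(A',A'z)=z$. By (i),
$$e_\infty(x,A')\le L\|x-z\|+\|z-x\|=(1+L)e_\infty(x,A).$$
Combining this with (ii) proves (iii).

*A certificate.* Fix $R$ with $bR^2>\mathbb E\|W+\gamma X\|^2$, and consider the compact convex set
$$S_t=\{w:\ w_i\in\Gamma_\gamma(t_i)\text{ for every patch }i,\ \|w\|\le R\sqrt d\}.$$
By the law of large numbers, with probability tending to one, $S_t$ is nonempty and $\operatorname{dist}(g,S_t)\le\sqrt{\alpha'd}$.

Let $K_t$ be the set of unit vectors $v$ with $\langle v,w\rangle\le0$ for all $w\in S_t$. Each such $v$ satisfies $\langle g,v\rangle\le\operatorname{dist}(g,S_t)$. Applying (8) to $A^\top$ conditionally on $t$, and using the symmetry of $g$, gives
$$\Pr\{K_t\cap\ker A\ne\varnothing\}\le2\Pr\{\|h\|-\operatorname{dist}(g,S_t)\le1\}\to0,$$
where $h\sim\mathcal N(0,I_m)$. If the row space of $A$ missed a nonempty $S_t$, separation would produce a vector in $K_t\cap\ker A$. So, with probability tending to one, the row space contains some $w\in S_t$.

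*Accuracy.* Put $x^*=t+\delta w$, so that $J(x_i^*)=t_i$ for each patch. Let $t^B$ be the patchwise projection of $t$ onto the ball of radius $B$. Then
$$\|G(x^*)-t\|\le\chi:=\sigma\sqrt d+\|t^B-t\|.$$
For the data $\bar y^*=Pt+\delta w/\theta$, one step of (2) moves $x^*$ by $(I-\theta P)(G(x^*)-t)$. The fixed point for these data is therefore within $\chi/(1-q)$ of $x^*$. Changing the data to $Pt$ moves the fixed point by at most $L\delta\|w\|/\theta$. Hence
$$e_\infty(t,A)\le\delta R\,(1+L/\theta)\sqrt d+\frac\chi{1-q}.$$
As $\delta\to0$, we have $L=O(\delta^{-1/2})$. Choose $\delta$ so that the first term is at most $\xi\sqrt d/3$. Since $\mu$ has finite second moment, a large $B$ and a small $\sigma$ make the second term at most $\xi\sqrt d/3$ with probability tending to one. Finally, choose $n_0$ with $2Bq^{n_0-1}\le\xi/3$. This proves (iv). ∎

## Appendix D: Proof of Theorem 4

Suppose that, along a subsequence, $\operatorname{mmse}(\sigma)/\sigma^2\ge m+2\xi d$ for some $\xi>0$. In particular, $m\le d$.

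We first perturb the noise level to make the posterior covariance small, as in stochastic localization [20]. Write $M(\gamma)=\operatorname{mmse}(\gamma^{-1/2})\le d$, and let $\Sigma$ be the posterior covariance at that noise level. The identity $M'(\gamma)=-\mathbb E\operatorname{tr}\Sigma^2$ [21] yields $\gamma_d\in[\sigma^{-2}-d^{-1/2},\sigma^{-2}]$ with $\mathbb E\operatorname{tr}\Sigma^2\le d^{3/2}$. Since $M$ is nonincreasing, for large $d$,
$$K:=\gamma_dM(\gamma_d)\ge m+\xi d.$$

Put $\sigma_d=\gamma_d^{-1/2}\ge\sigma$, $Y=t+\sigma_dg$, and $\bar t=\mathbb E[t\mid Y]$. Let $\beta=\sigma\xi/8$, and apply Theorem 1 with $r=\beta\sqrt d/48$.

Let $\tilde t$ be a conditionally independent copy of $t$ given $Y$, and set $\pi=\Pr\{\tilde t\in C_t\mid t,Y\}$. The argument in (13), conditional on $Y$, gives $\Pr\{\pi\le s\}\le2s$ for all $s>0$. Given $(t,Y)$, the mean of $\tilde t$ conditioned on $\tilde t\in C_t$ belongs to $C_t$. By Cauchy–Schwarz, it is within $\sqrt{\|\Sigma\|/\pi}$ of $\bar t$. Since $\mathbb E\|\Sigma\|\le d^{3/4}$,
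$$\operatorname{dist}(\bar t,C_t)/\sqrt d\to0\quad\text{in probability}. \tag{14}$$

Let $\Xi=\langle g,\bar t-t\rangle-\sqrt m\,\|\bar t-t\|$. Orthogonality of conditional expectation gives $\mathbb E\langle g,\bar t-t\rangle=\sigma_dK$. Thus
$$\mathbb E\,\Xi\ge\sigma_d\big(K-\sqrt{mK}\big)\ge\frac{\sigma(K-m)}2\ge4\beta d,\qquad\mathbb E\,\Xi^2\le16d^2.$$
Cauchy–Schwarz gives $\Pr\{\Xi\ge2\beta d\}\ge\beta^2/4$. By (14), with $R=3$, we obtain $\Pr\{\Phi_t(g)\ge\beta d\}\ge\beta^2/5$ for large $d$.

Lemma 3 therefore applies to a set of images of probability at least $\beta^2/5-1/d$. For these images, the error exceeds $\beta\sqrt d/48$ with probability tending to one. This contradicts the accuracy assumption. ∎

## Appendix E: Proof of Theorem 5

We work in k-space coordinates and use random coding. Let $T$ be uniform on $\{-1,0,1\}$, and let $B$ be an independent Bernoulli($p$) variable. Given $TB=0$, the variables $T$ and $B$ are dependent. Hence the mutual informations satisfy
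$$I(T;TB)<I(T;TB,B)=p\log3.$$
Choose $I(T;TB)<R'<R<p\log3$. Draw $N=\lceil e^{Rk}\rceil$ independent uniform words $t_1,\dots,t_N\in\{-1,0,1\}^k$, and let $t$ be uniform on this list.

Let $x=A_S^HA_St$ be the zero-filled image. Averaged over the list, $\|t-x\|^2/k\to2(1-p)/3$ in probability. This gives the last inequality in (ii).

*Part (i).* Call a word *isolated* if it differs from every other word in more than $\zeta k$ positions of $S$. Given $S$, the probability that $t$ is not isolated is at most
$$N\,3^{-|S|}\sum_{j\le\zeta k}\binom kj2^j.$$
Since $|S|/k\to p$ in probability, $t$ is isolated with probability $1-o(1)$ for a small fixed $\zeta>0$. On isolated words, the unsampled coordinates are a $2/\sqrt\zeta$-Lipschitz function of the sampled ones. Kirszbraun's theorem extends this function with the same constant. Appending the sampled coordinates gives a data-consistent decoder with $L=\sqrt{1+4/\zeta}$.

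*Part (ii).* We may assume $\kappa<\infty$. Lemma 2 with $A=I$ shows that the open convex set $\operatorname{conv}U(x)$ omits zero. So some vector $\nu_x$ satisfies $\langle\nu_x,u\rangle<0$ for all $u\in U(x)$.

Suppose $\omega(e(t,A_S))+\kappa<\|t-x\|$, and put $u=t-x\in\ker A_S$. Then
$$s_x(\mathbb Ru)=u+s_t(\mathbb Ru),\qquad\|s_t(\mathbb Ru)\|\le\omega(e(t,A_S)).$$
Hence $u\in U(x)$ and $\langle\nu_x,t-x\rangle<0$. It remains to bound the probability of this last event uniformly over all choices of the vectors $\nu_x$.

Let $Q$ be the law of $x$ when the input is uniform on $\{-1,0,1\}^k$, and put $\ell_x(t)=\Pr\{x\mid t\}/Q(x)$. For a fixed list, the probability is at most
$$\sum_xQ(x)\sup_\nu\frac1N\sum_{i=1}^N\ell_x(t_i)\,\mathbf 1\{\langle\nu,t_i-x\rangle<0\}. \tag{15}$$
The terms with $\ell_x(t_i)>e^{R'k}$ have total expectation $o(1)$. This is the law of large numbers for $\log\ell_x(t)$, whose mean is $kI(T;TB)$.

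Discard those terms. For fixed $x$ and $\nu$, each remaining summand has second moment at most $e^{R'k}$. Its mean is at most $1/2$, because under the uniform input the posterior law of $t-x$ is symmetric about zero. Halfspaces through $x$ induce at most $(N+1)^d$ subsets of the list. Symmetrization and the maximal inequality for finitely many Rademacher sums [22] therefore bound the expected uniform deviation from the mean by
$$O\Big(\sqrt{e^{R'k}\,d\log(N+1)/N}\Big)=o(1),$$
uniformly in $x$.

Thus (15) is at most $1/2$ plus a nonnegative function of the list whose expectation is $o(1)$. By Markov's inequality, one list satisfies this bound, part (i), and the bound on $\|t-x\|$ simultaneously. That list does not depend on the reconstructor. ∎

## References

[1] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

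[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[3] H. K. Aggarwal, M. P. Mani, and M. Jacob, "MoDL: Model-based deep learning architecture for inverse problems," *IEEE Trans. Med. Imag.*, 2019.

[4] V. Antun, F. Renna, C. Poon, B. Adcock, and A. C. Hansen, "On instabilities of deep learning in image reconstruction and the potential costs of AI," *Proc. Natl. Acad. Sci. USA*, 2020.

[5] S. Liang, V. H. M. Nguyen, J. Jia, I. Alkhouri, S. Liu, and S. Ravishankar, "Robust MRI reconstruction by smoothed unrolling (SMUG)," arXiv:2312.07784.

[6] D. Gilton, G. Ongie, and R. Willett, "Deep equilibrium architectures for inverse problems in imaging," *IEEE Trans. Comput. Imag.*, 2021.

[7] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, "Learning maximally monotone operators for image recovery," *SIAM J. Imag. Sci.*, 2021.

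[8] A. Sinha, A. Banerjee, T. Mukherjee, and K. N. Chaudhury, "Trainable nonexpansive denoisers for contractive image reconstruction," arXiv:2607.23347.

[9] N. M. Gottschling, V. Antun, A. C. Hansen, and B. Adcock, "The troublesome kernel: On hallucinations, no free lunches and the accuracy-stability trade-off in inverse problems," arXiv:2001.01258.

[10] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[11] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[12] I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems," *Ann. Statist.*, 1991.

[13] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

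[14] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, 2016.

[15] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988.

[17] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[20] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[21] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

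[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
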